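\documentclass[11pt,a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amssymb,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathsf{E}}
\newcommand{\Ch}{\mathrm{Ch}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title[Time use under informative timestamps]{Estimating Time Use in Activity Spaces When the GPS Recording Rate Depends on Movement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
GPS devices record more often during some activities than during others. We ask how accurately the time spent in a polygon or road segment can be estimated when this dependence is unknown. Timestamps follow a Poisson process whose random rate lies between $m$ and $\kappa m$ and may depend on the trajectory in any way. With $V\le m$ boundary crossings per day, every nonnegative weighting of the timestamps has worst-case bias at least of order $V/m$, whatever the number $n$ of days. We construct signed multiscale weights that remove this floor. If the rate has no upper bound, the minimax error is of exact order $n^{-1/2}+V/(m\log(nV))$. If $\kappa\ge2$ is finite and $m,V,\kappa$ are fixed, it is $\exp(-2\sqrt{\beta\log n})$ up to powers of $\log n$, where $\beta=\log\{(\sqrt\kappa+1)/(\sqrt\kappa-1)\}$. Both statements follow from one pair of bounds that is uniform in all four parameters.
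\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

An activity space summarizes where a person spends time. In the polygon-network framework of \citet{WCD}, the map is divided into entities (polygons and road segments), and activity spaces are built from the mean fraction $T_e$ of the day spent in each entity $e$. Those authors point out that counting GPS records does not estimate $T_e$, because a device produces records faster when it moves. They therefore weight each record by half of the two adjacent time gaps. Their error bound treats the timestamps as fixed. With $m$ evenly spaced records per day, it contains a term of order $1/m$ that does not shrink as days are added. A later treatment of the framework \citep{PN} also carries a discretization term.

The mechanism that motivates the weights, however, makes the timestamps random and dependent on the trajectory. Suppose that records arrive as a Poisson process of rate $m$ inside a building and of rate $\kappa m$ on the street. At a crossing between two long stays, the nearest records on the two sides lie at mean distances $1/m$ and $1/(\kappa m)$. The midpoint rule thus transfers, on average, a time $(1-1/\kappa)/(2m)$ from the building to the street. Entries and exits err in the same direction. This suggests a question: \emph{if the dependence of the recording rate on movement is unknown, can more days of tracking make up for a low recording rate?}

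Outcome-dependent observation has been studied in queueing theory \citep{MW}, geostatistics \citep{DMS} and longitudinal data analysis. The corrections known to us rely on a model of the dependence. Inverse-intensity weighting requires the rate to be explained by observed history \citep{LSR}. Joint models impose a latent Markov or Gaussian structure \citep{LHIM,XZLG}. For mobility data, \citet{SG} correct temporal bias with external time-use surveys. We know of no minimax result in which the rate is an arbitrary unobserved process.

In this paper we show that $T_e$ can be estimated consistently without such a model, at a fixed recording rate, and we determine how fast. If only a lower bound on the rate is available, observing $nV$ crossings has the effect of multiplying the rate by $\log(nV)$, and no method does better. An upper bound on the rate makes the gain larger than every power of $\log n$, but smaller than every power of $n$. These gains are attained by reweighting the records, and some of the weights have to be negative.

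The closest mathematical work concerns the number of unseen species, where logarithmic gains are familiar \citep{VV,OSW}. From \citet{WY} we take the Chebyshev correction for empty Poisson cells and the matching of moments in lower bounds; see also \citet{LNS}. Used on one partition of the day, that correction incurs an error in every cell, including cells far from any crossing. We instead correct differences between neighboring cells at all scales, so that only the crossings contribute. The allocation of accuracy across scales is in the spirit of multilevel Monte Carlo \citep{Giles}, and the way we multiply two corrections follows \citet{Smolyak}.

Section~\ref{sec:model} gives the model and the results. Section~\ref{sec:weights} constructs the weights, and Section~\ref{sec:conclusion} discusses limitations. All proofs are in the Supplementary Material.

\section{Modeling framework and main results}\label{sec:model}

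\subsection{Informative timestamps}

Each day is rescaled to $[0,1]$. Fix an entity $e$. For a daily trajectory $S$, put
\[
Y(t)=\one\{S(t)\in e\},\qquad T_e=\E\int_0^1Y(t)\,dt .
\]
Apart from finitely many times, $Y$ is a step function. Its number of jumps in $(0,1)$, the boundary crossings, is denoted by $D$. Each day also has a recording rate $\lambda(t)$ and a misclassification probability $p(t)$. We call $(S,\lambda,p)$ the \emph{latent day}. The $n$ days are independent and identically distributed. On day $i$ we observe timestamps $t_{i,j}$ and labels $Y_{i,j}\in\{0,1\}$, where $Y_{i,j}=1$ means that the record was assigned to $e$.

\begin{assumption}\label{ass}
\begin{enumerate}[label=\textnormal{(\arabic*)}]
\item \textbf{Poisson recording.} Given the latent day, the timestamps form a Poisson process with integrable intensity $\lambda$.
\item \textbf{Rate bounds.} $m\le\lambda(t)\le\kappa m$ for all $t$.
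\item \textbf{Finite crossing rate.} $\E D\le V$.
\item \textbf{Labels.} Given the latent day and the timestamps, the labels are independent, and a label at time $t$ differs from $Y(t)$ with probability $p(t)\le\pi$.
\end{enumerate}
\end{assumption}

The joint law of $S$ and $\lambda$ is otherwise arbitrary. The rate need not be smooth, and a visit need not contain a record. Throughout, $n\ge3$, $m\ge1$, $V\ge1$ and $2\le\kappa\le\infty$. We write
\begin{equation}\label{eq:par}
L=\log(nV),\qquad \beta=\log\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad z=\sqrt{\beta L},
\end{equation}
with $\beta=0$ when $\kappa=\infty$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line.

For the lower bounds we assume that $e$ has a doorway: a point from which a trajectory can make excursions of any duration inside $e$ and outside $e$. The point where a road meets a polygon is an example.

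\subsection{Nonnegative time weights}

A \emph{time-weighted estimator} has the form
\begin{equation}\label{eq:weighted}
\widehat T_e=\frac1n\sum_{i=1}^n\sum_jW_{i,j}Y_{i,j},
\end{equation}
where the weights are functions of the timestamps. They may use the timestamps of all days and need not sum to one. Both the equal-weight estimator and the midpoint estimator of \citet{WCD} have this form.

\begin{proposition}\label{prop:floor}
Let $V\le m$. For every estimator \eqref{eq:weighted} with nonnegative weights, there is a law satisfying Assumption~\ref{ass} with $\kappa=2$ and $\pi=0$ under which
\[
|\E\widehat T_e-T_e|\ge\frac{V}{160\,m}.
\]
\end{proposition}

Thus a better placement of the midpoint cannot remove the floor, and neither can pooling timestamps across days with nonnegative weights.

\subsection{The minimax error}

Signed weights behave differently.

\begin{theorem}\label{thm:upper}
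The weights of Section~\ref{sec:weights}, which for each day depend only on that day's timestamps and on $(m,\kappa,L)$, give an estimator \eqref{eq:weighted} such that, under Assumption~\ref{ass},
\[
\bigl\{\E(\widehat T_e-T_e)^2\bigr\}^{1/2}
\le C\left\{\frac1{\sqrt n}+\pi+\frac{V}{mL}\,(1+z)^5e^{-2z}\right\}.
\]
\end{theorem}

The three terms represent day-to-day variability, misclassification and boundary crossings. The first two have counterparts in Theorem~3.1 of \citet{WCD}. Although the new weights can be large, they inflate the effect of misclassification by at most a constant factor. The third term now tends to zero as days are added.

Let $R_n$ be the minimax root mean squared error over all laws satisfying Assumption~\ref{ass} with $\pi=0$. The infimum is over all estimators, including those that are given the true positions $S_i(t_{i,j})$.

\begin{theorem}\label{thm:lower}
If $V\le mL$, then
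\[
R_n\ge c\left\{\frac1{\sqrt n}+\frac{V}{mL}\,(1+z)^3e^{-2z}\right\}.
\]
\end{theorem}

In the laws used to prove this bound, every visit lasts at least $1/(4V)$. The difficulty is therefore present even when visits are long compared with the gaps between records.

\begin{corollary}\label{cor}
\begin{enumerate}[label=\textnormal{(\alph*)}]
\item If $\kappa\ge L^2$, in particular if $\kappa=\infty$, then up to absolute constants
\[
R_n\asymp\frac1{\sqrt n}+\min\left\{1,\frac{V}{m\log(nV)}\right\}.
\]
\item If $m$, $V$ and $\kappa<\infty$ are fixed, there are $c',C'>0$ depending on them such that, for all large $n$,
\[
c'(\log n)^{1/2}e^{-2\sqrt{\beta\log n}}\le R_n\le C'(\log n)^{3/2}e^{-2\sqrt{\beta\log n}} .
\]
\end{enumerate}
\end{corollary}

By part (a), with no upper bound on the rate, uniformly consistent estimation is possible exactly when $n\to\infty$ and $V=o(m\log(nV))$. This range includes cases in which almost all visits contain no record. By part (b), with a bounded rate, the number of days needed for accuracy $\eta\to0$ is
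\[
\exp\left\{(1+o(1))\frac{\log^2(1/\eta)}{4\beta}\right\}.
\]

If $V$ bounds the expected crossings of each of finitely many entities, one set of weights serves all of them. Suppose that $\pi=0$, that the level-$\gamma$ activity space is unique, and that no set of entities has total time exactly $\gamma$. That space is then determined by finitely many strict inequalities among the $T_e$. Its plug-in estimate is therefore correct with probability tending to one as $n\to\infty$ with $m$, $V$ and $\kappa$ fixed.

\section{Multiscale time weights}\label{sec:weights}

We define a statistic $\widehat\theta$ for one day. The estimator $\widehat T_e$ is its average over the $n$ days.

\subsection{Comparing neighboring intervals}

Let $\mathcal D_\ell$ be the dyadic subintervals of $[0,1]$ of length $h_\ell=2^{-\ell}$, and put $x_\ell=mh_\ell$. For $I\in\mathcal D_\ell$, let $N_I$ be the number of records in $I$ and let $\bar Y_I$ be their mean label, with $\bar Y_I=0$ if $N_I=0$. Given the latent day, $N_I$ is Poisson with mean in $[x_\ell,\kappa x_\ell]$. Given also any positive value of $N_I$, the mean of $\bar Y_I$ is
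\[
r_I=\frac{\int_I\lambda(t)\,|Y(t)-p(t)|\,dt}{\int_I\lambda(t)\,dt}.
\]
The sums $\theta_\ell=\sum_{I\in\mathcal D_\ell}h_\ell r_I$ approximate $\int_0^1Y$ when $\ell$ is large and $\pi$ is small. At such levels, however, most intervals are empty.

For $\ell\ge2$, let $U(I)$ be the sibling of the dyadic parent of $I$. The intervals $I$ and $U(I)$ are disjoint, and both lie in the grandparent of $I$. Each member of $\mathcal D_{\ell-1}$ equals $U(I)$ for exactly two $I\in\mathcal D_\ell$. Hence
\begin{equation}\label{eq:telescope}
\theta_\ell-\theta_{\ell-1}=\sum_{I\in\mathcal D_\ell}h_\ell\,(r_I-r_{U(I)}).
\end{equation}
When labels are correct, a term vanishes unless the grandparent contains a crossing, however irregular $\lambda$ may be. We set
\begin{equation}\label{eq:estimator}
\begin{split}
\widehat\theta={}&\sum_{I\in\mathcal D_{\ell_0}}h_{\ell_0}\,g_{\ell_0}(N_I)\,\bar Y_I\\
&+\sum_{\ell=\ell_0+1}^{\ell_1}\ \sum_{I\in\mathcal D_\ell}h_\ell\,G_\ell(N_I,N_{U(I)})\,(\bar Y_I-\bar Y_{U(I)}).
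\end{split}
\end{equation}
The functions $g_\ell$ and $G_\ell$ will vanish when any argument is zero and will have expectation close to one. The statistic is linear in the labels, so it has the form \eqref{eq:weighted}.

\subsection{Choice of levels}

Put
\[
\varepsilon=\begin{cases}1/(2L),&z\le25,\\ 10^6z^3e^{-2z}/L,&z>25.\end{cases}
\]
In both cases $\varepsilon\le1/(2L)$. Let $\ell_0$ be the largest $\ell\ge1$ with $x_\ell\ge L$, or $\ell_0=1$ if there is none. Let $\ell_1$ be the largest $\ell$ with $x_\ell\ge\varepsilon$. Then
\[
1/2\le x_{\ell_0}<2L,\qquad \ell_1\ge\ell_0,\qquad \varepsilon\le x_{\ell_1}<2\varepsilon .
\]
A level $\ell\in[\ell_0,\ell_1]$ is \emph{fine} if $z>25$ and $x_\ell<180\beta$. Otherwise it is \emph{coarse}.

\subsection{Correcting for empty intervals}

For a polynomial $P$ with $P(0)=1$, let $g_P(N)=1-P^{(N)}(0)$, where $P^{(N)}$ is the $N$th derivative. Then $g_P(0)=0$. If $N$ is Poisson with mean $\Lambda$, Taylor's formula gives
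\begin{equation}\label{eq:poisson}
\E g_P(N)=1-e^{-\Lambda}P(\Lambda).
\end{equation}
As in \citet{WY}, we build $P$ from the Chebyshev polynomials of the first kind, denoted here by $\Ch_k$. Write $x=x_\ell$.

\emph{Coarse levels} use only the lower bound on the rate. Let $k=\lceil L/20\rceil$. Take $P=1$ if $x>k$, and otherwise take
\begin{equation}\label{eq:coarse}
P(\Lambda)=\frac{\Ch_k\bigl(1+(x-\Lambda)/k\bigr)}{\Ch_k(1+x/k)}.
\end{equation}
Set $g_\ell=g_P$ and $G_\ell(N,N')=g_P(N)g_P(N')$.

\emph{Fine levels} also use the upper bound. Let
\[
y=\log(x/\varepsilon),\qquad d=\lceil1/\beta\rceil,\qquad b=\lfloor y/(\beta d)\rfloor .
\]
For $a=0,\dots,b$, define
\begin{equation}\label{eq:fine}
P_{a,x}(\Lambda)=\frac1{\cosh(ad\beta)}\,\Ch_{ad}\!\left(\frac{\kappa+1-2\Lambda/x}{\kappa-1}\right).
\end{equation}
Since $\cosh\beta=(\kappa+1)/(\kappa-1)$, we have $P_{a,x}(0)=1$. Put $f_a=g_{P_{a,x}}$, $\tilde f_a=g_{P_{a,2x}}$ and $f_{-1}=0$. Set
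\begin{equation}\label{eq:product}
g_\ell=f_b,\qquad G_\ell(N,N')=\sum_{a=0}^b\{f_a(N)-f_{a-1}(N)\}\,\tilde f_{b-a}(N').
\end{equation}
Each product in \eqref{eq:product} has total degree at most $bd$. The plain product $f_b\tilde f_b$ would have twice that degree and a much larger variance.

The following heuristic explains the exponent in the theorems. Consider an interval of length $x/m$ at a crossing, with $x$ small and $\kappa$ fixed. Among $e^L$ crossings, such an interval is seen to contain $k$ records only if $x$ is at least about $e^{-L/k}$. This limits the usable degree, and a correction of degree $k$ leaves a relative error of about $e^{-\beta k}$. The error per crossing at this scale is thus about $m^{-1}e^{-L/k-\beta k}$. Its largest value over $k$ is $m^{-1}e^{-2z}$.

\section{Conclusion and future research directions}\label{sec:conclusion}

Time use can be learned from informatively timed records without a model for the recording rate. Nonnegative weights have a bias floor of order $V/m$. Signed weights remove it, at the optimal rate when the recording rate is unbounded and with the optimal exponent when it is bounded.

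The results have several limits. The upper and lower bounds differ by the factor $(1+z)^2$, which is of order $\log n$ for fixed finite $\kappa$; we have not determined the exact power of $1+z$. We do not claim that the term $\pi$ is optimal. The constants are large, so the theorems do not show an improvement for studies lasting a few weeks. Finally, some randomness in the timestamps is essential. If all days share one grid of spacing $1/m$, crossings can be moved between grid points without changing the data. It would be useful to know which recording mechanisms between these two extremes allow consistency, and how much is gained when the rate is smooth in time.

\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Proof of Proposition~\ref{prop:floor}}\label{app:floor}

\subsection{A family of trajectories}\label{app:family}

Let $K=\lfloor V\rfloor\ge V/2$ and $0<h\le1/(2K)$. Divide the day into $K$ equal blocks, and place a \emph{window} of length $h$ at the center of each block. The remaining $K+1$ stretches are spent alternately inside and outside $e$, with recording rate $m$. Each window is spent either wholly inside or wholly outside $e$, and has a constant recording rate.

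For every such choice there are exactly $K$ crossings, and every visit lasts at least $1/(4K)$. We realize the choices by continuous trajectories that are at the doorway at the endpoints of every window. We fix one path for each stretch and two paths for each window. The position at a timestamp is then a fixed function of the timestamp and its label, so positions carry no further information.

\subsection{The bias of nonnegative weights}

Take $h=1/(4m)$. Independently for every window and day, let the window be \emph{fast} (rate $2m$) or \emph{slow} (rate $m$) with equal probabilities. Consider three laws, in which the windows spent inside $e$ are respectively none of them, the fast ones, and the slow ones. The timestamps have the same distribution under all three. Let $\eta$ be the largest of the three absolute biases. We may assume that it is finite.

Fix a window on one day. Let $N$ be its number of records and $W\ge0$ their total weight, so that $W=0$ when $N=0$. The likelihood ratio of all the timestamps, given that this window is fast rather than slow, is $2^Ne^{-1/4}$. This exceeds $3/2$ when $N\ge1$. Hence
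\[
\E(W\mid\text{fast})\ge\tfrac32\,\E(W\mid\text{slow}).
\]
Let $M_f$ and $M_s$ be the expected total weights of the records in fast and in slow windows, divided by $n$. Summing over windows and days gives $M_f\ge\frac32M_s$.

The biases under the second and third laws differ from the bias under the first by $M_f-Kh/2$ and $M_s-Kh/2$. Both differences are at most $2\eta$ in absolute value. Therefore
\[
Kh/2+2\eta\ge\tfrac32(Kh/2-2\eta),
\]
which gives $\eta\ge Kh/20\ge V/(160m)$. \qed

\section{Proof of Theorem~\ref{thm:upper}}

For finite $\kappa\ge2$, the formula $\beta=2\operatorname{artanh}(\kappa^{-1/2})$ gives
\begin{equation}\label{eq:beta}
\beta<1.77,\qquad 4\le\kappa\beta^2\le7 .
\end{equation}
We use the standard facts that $|\Ch_k|\le1$ on $[-1,1]$, that $\Ch_k(\cosh u)=\cosh(ku)$, that $|\Ch_k(u)|\le(2|u|)^k$ for $|u|\ge1$, and that all roots of $\Ch_k$ lie in $(-1,1)$. In particular, the polynomials \eqref{eq:coarse} and \eqref{eq:fine} have only positive roots. Their coefficients therefore alternate in sign, and
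\begin{equation}\label{eq:coef}
|P^{(j)}(0)|\le j!\,t^{-j}P(-t)\qquad(t>0,\ j\ge0).
\end{equation}

\subsection{Decomposition of the error}

Let $N$ and $N'$ be independent Poisson variables with means in $[x_\ell,\kappa x_\ell]$ and $[2x_\ell,2\kappa x_\ell]$. Taking suprema over these means, define
\begin{align*}
\delta_\ell&=\sup\max\bigl\{|\E g_\ell(N)-1|,\ |\E G_\ell(N,N')-1|\bigr\},\\
v_\ell&=\sup\max\bigl\{\E g_\ell(N)^2,\ \E G_\ell(N,N')^2\bigr\}.
\end{align*}
With sums over $\ell_0\le\ell\le\ell_1$, put
\[
\Delta=\sum_\ell\delta_\ell,\qquad B=\sum_\ell x_\ell\delta_\ell,\qquad Q=\sum_\ell x_\ell\sqrt{v_\ell e^{-L}} .
\]

\begin{lemma}\label{lem:risk}
The root mean squared error of $\widehat T_e$ is at most
\[
C\left\{(1+\Delta)\Bigl(\frac1{\sqrt n}+\pi\Bigr)+\frac Vm(\varepsilon+B+Q)+Q\sqrt{\frac{\pi V}{m\varepsilon}}\right\}.
\]
\end{lemma}

\begin{proof}
Condition on the latent day, and let $\mu$ be the conditional mean of $\widehat\theta$. Call a dyadic interval \emph{quiet} if its interior contains no crossing. At each level, at most $D$ intervals are not quiet.

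\textbf{Bias.} Labeled records in disjoint intervals are independent, and $G_\ell$ vanishes when either count is zero. The term indexed by $I$ in the second line of \eqref{eq:estimator} therefore has conditional mean
\[
h_\ell\,(r_I-r_{U(I)})\,\E G_\ell(N_I,N_{U(I)}).
\]
The first line is treated in the same way. By \eqref{eq:telescope},
\begin{equation}\label{eq:mu}
|\mu-\theta_{\ell_1}|\le\delta_{\ell_0}+\sum_{\ell>\ell_0}\delta_\ell\sum_{I\in\mathcal D_\ell}h_\ell|r_I-r_{U(I)}| .
\end{equation}
Since all $r_I$ lie in $[0,1]$, this gives $|\mu|\le1+\Delta$.

If the grandparent of $I$ is quiet, then $r_I$ and $r_{U(I)}$ both lie in $[0,\pi]$ or both lie in $[1-\pi,1]$. The inner sum in \eqref{eq:mu} is thus at most $4Dh_\ell+\pi$. Similarly, $|\theta_{\ell_1}-\int_0^1Y|\le Dh_{\ell_1}+\pi$. Averaging over the latent day yields
\begin{equation}\label{eq:bias}
|\E\widehat\theta-T_e|\le\delta_{\ell_0}+(1+\Delta)\pi+\frac Vm(2\varepsilon+4B).
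\end{equation}

\textbf{Variance.} Fix $\ell>\ell_0$ and group the terms of level $\ell$ by grandparent. There are $1/(4h_\ell)$ conditionally independent groups, with four terms each. Always $(\bar Y_I-\bar Y_{U(I)})^2\le1$. In a quiet grandparent on which $Y=u$,
\[
(\bar Y_I-\bar Y_{U(I)})^2\le|\bar Y_I-u|+|\bar Y_{U(I)}-u|,
\]
and the right side has mean at most $2\pi$ given any positive counts. The conditional variance of the level-$\ell$ sum is therefore at most $16v_\ell(Dh_\ell^2+\pi h_\ell)$. The conditional variance of the first line of \eqref{eq:estimator} is at most $v_{\ell_0}$.

Write $\widehat\theta$ as $\mu$ plus the conditionally centered level sums. Minkowski's inequality gives
\begin{equation}\label{eq:variance}
\sqrt{\frac{\operatorname{Var}\widehat\theta}{n}}
\le\frac{1+\Delta}{\sqrt n}+\sqrt{\frac{v_{\ell_0}}n}
+4\sum_{\ell>\ell_0}\left(\sqrt{\frac{v_\ell Vh_\ell^2}n}+\sqrt{\frac{v_\ell\pi h_\ell}n}\right).
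\end{equation}
Because $1/n=Ve^{-L}$, $h_\ell=x_\ell/m$ and $x_\ell\ge\varepsilon$, the last sum is at most $QV/m+Q\sqrt{\pi V/(m\varepsilon)}$.

\textbf{The first level.} It remains to bound $\delta_{\ell_0}+\sqrt{v_{\ell_0}/n}$. Suppose that $x_{\ell_0}\ge L$. This level is coarse, because $z>25$ implies $L>625/\beta>180\beta$. It uses $P=1$, because $L>\lceil L/20\rceil$. Hence $\delta_{\ell_0}\le2e^{-L}\le2/n$ and $v_{\ell_0}\le1$.

Otherwise $\ell_0=1$ and $x_{\ell_0}=m/2$. Since $V\ge1$,
\[
\delta_{\ell_0}+\sqrt{v_{\ell_0}/n}\le V\Bigl(\delta_{\ell_0}+\sqrt{v_{\ell_0}e^{-L}}\Bigr)\le\frac{2V}m(B+Q).
\]
Adding \eqref{eq:bias} and \eqref{eq:variance} proves the lemma.
\end{proof}

\subsection{Coarse levels}

\begin{lemma}\label{lem:coarse}
The coarse levels contribute at most $C$ to $\Delta$, at most $Ce^{-2z}/L$ to $B$, and at most $C\varepsilon$ to $Q$.
\end{lemma}

\begin{proof}
We first show that
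\begin{equation}\label{eq:coarsebounds}
\sup_{\Lambda\ge x}e^{-\Lambda}|P(\Lambda)|\le2e^{-\sqrt{kx}},\qquad \sup_N|g_P(N)|\le7^k .
\end{equation}
Both bounds are immediate if $x>k$. Let $x\le k$, and write $\Lambda=x+ku$ with $u\ge0$. Then $|\Ch_k(1-u)|\le e^{ku}\le e^\Lambda$. Since $\cosh t\le1+t^2$ on $[0,1]$, the denominator of \eqref{eq:coarse} is at least $\cosh\sqrt{kx}$. This proves the first bound. For the second, $P(-k)\le\Ch_k(3)\le6^k$. Hence \eqref{eq:coef} with $t=k$ gives $|P^{(j)}(0)|\le6^k$ for $j\le k$, and the higher derivatives vanish.

Put $w_\ell=\sqrt{Lx_\ell/20}\le\sqrt{kx_\ell}$. By \eqref{eq:poisson} and \eqref{eq:coarsebounds},
\[
\delta_\ell\le8e^{-w_\ell},\qquad x_\ell\delta_\ell\le\frac{160}L\,w_\ell^2e^{-w_\ell},\qquad v_\ell\le7^{4k}\le7^4e^{0.4L}.
\]
The $w_\ell$ form a geometric sequence with ratio $1/\sqrt2$. If $z\le25$, they are all at least $1/\sqrt{40}$, and the bounds on $\Delta$ and $B$ follow by summation. If $z>25$, then $w_\ell\ge3z$ at coarse levels. In that case $w_\ell^2e^{-w_\ell}\le e^{-2z}w_\ell^2e^{-w_\ell/3}$, and the same bounds follow.

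Finally $\sum_\ell x_\ell\le4L$, so the contribution to $Q$ is at most $CLe^{-0.3L}$. This is at most $C\varepsilon$, because $\varepsilon\ge e^{-3\sqrt L}/(2L)$ by \eqref{eq:beta}.
\end{proof}

\subsection{Fine levels}

\begin{lemma}\label{lem:fine}
Let $z>25$. The fine levels contribute at most $C$ to $\Delta$, at most $Cz^2\varepsilon$ to $B$, and at most $C\varepsilon$ to $Q$.
\end{lemma}

\begin{proof}
At a fine level, $\varepsilon\le x<180z^2/L$. Hence $0\le y\le2z$, and the values of $y$ at consecutive levels differ by $\log2$. Since $1\le\beta d\le3$,
\begin{equation}\label{eq:degree}
b\le y,\qquad y-3\le\beta bd\le y .
\end{equation}

\textbf{Means.} For $\Lambda\in[x,\kappa x]$, the argument of the Chebyshev polynomial in \eqref{eq:fine} lies in $[-1,1]$. By \eqref{eq:poisson},
\[
|\E f_a(N)-1|\le2e^{-\beta ad},\qquad|\E\tilde f_a(N')-1|\le2e^{-\beta ad}.
\]
It follows that $|\E(f_a-f_{a-1})(N)|\le Ce^{-\beta ad}$ for $0\le a\le b$. Now
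\[
G_\ell(N,N')-1=f_b(N)-1+\sum_{a=0}^b\{f_a(N)-f_{a-1}(N)\}\{\tilde f_{b-a}(N')-1\}.
\]
Independence and \eqref{eq:degree} give
\[
\delta_\ell\le C(b+1)e^{-\beta bd}\le C(1+y)e^{-y},\qquad x\delta_\ell\le C\varepsilon(1+y).
\]
Summing over $y\in[0,2z]$ proves the bounds on $\Delta$ and $B$.

\textbf{Second moments.} Since $(3\kappa+1)/(\kappa-1)\le7$, we have $P_{a,x}(-\kappa x)\le14^{ad}$. The probability that $N=j$ is at most $(\kappa x)^j/j!$. Applying \eqref{eq:coef} with $t=\kappa x$, we obtain
\[
\E\{1-f_a(N)\}^2\le196^{ad}\sum_{j=0}^{ad}\frac{j!}{(\kappa x)^j}\le M^{ad},
\qquad M=196\Bigl(1+\frac{bd}{\kappa x}\Bigr).
\]
The same bound holds for $\tilde f_a(N')$. By Minkowski's inequality and independence,
\[
\sqrt{v_\ell}\le8(b+1)M^{bd/2}.
\]
By \eqref{eq:beta} and \eqref{eq:degree}, $bd/\kappa\le(2z/\beta)(\beta^2/4)=z^3/(2L)$. Also $1\le180z^2/(Lx)\le7.2z^3/(Lx)$. Hence
\[
1\le M\le\frac{1510\,z^3}{Lx}=\frac{1510}{10^6}\,e^{2z-y}\le e^{2z-y-6}.
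\]
Using $bd\le y/\beta$, $y(2z-y)\le z^2=\beta L$ and $\beta<2$, we find
\[
M^{bd}\le\exp\left\{\frac{y(2z-y)}\beta-\frac{6y}\beta\right\}\le e^{L-3y}.
\]
Thus $x\sqrt{v_\ell e^{-L}}\le8\varepsilon(1+y)e^{-y/2}$. Summing over $y$ proves the bound on $Q$.
\end{proof}

\subsection{Completion of the proof}

Lemmas~\ref{lem:coarse} and \ref{lem:fine} give
\[
\Delta\le C,\qquad Q\le C\varepsilon,\qquad \varepsilon+B\le\frac CL(1+z)^5e^{-2z}.
\]
The last term in Lemma~\ref{lem:risk} is then at most $C\sqrt{\pi\varepsilon V/m}\le C(\pi+\varepsilon V/m)$. Theorem~\ref{thm:upper} follows. \qed

\section{Proof of Theorem~\ref{thm:lower}}

We use Le Cam's two-point bound. If two admissible laws have targets that differ by $s$, and their data distributions are at total variation distance at most $1/2$, then $R_n\ge s/8$.

\textbf{Day-to-day variability.} Let $\lambda\equiv m$. Let each day be spent wholly at a fixed point of $e$ with probability $u$, and wholly at a fixed point outside $e$ otherwise. The data are a randomized function of $n$ Bernoulli$(u)$ variables. Comparing $u=1/2$ with $u=1/2+1/(4\sqrt n)$ and applying Pinsker's inequality gives $R_n\ge c/\sqrt n$.

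\textbf{Reduction to $z\ge1$.} It remains to prove the bound with the second term alone. If $z<1$, decrease $\kappa$ until $\beta=1/L$. The new $\kappa$ is at least $2$ because $L>1$. The class of laws becomes smaller, and the claimed bound changes by at most a constant factor. We may therefore assume that $z\ge1$, so that $\kappa$ is finite.

\textbf{Matching moments.} Put
\[
k=\lceil z/\beta\rceil,\qquad x=\frac{z^3e^{-z}}{400L},\qquad h=\frac xm .
\]
The polynomial $H(\Lambda)=\Ch_k\{(\kappa+1-2\Lambda/x)/(\kappa-1)\}$ takes the values $(-1)^i$ at points $x=\Lambda_0<\dots<\Lambda_k=\kappa x$, and $H(0)=\cosh(k\beta)$. Let
\[
\alpha_i=\prod_{j\ne i}\frac{\Lambda_j}{\Lambda_j-\Lambda_i}
\]
be the Lagrange weights for extrapolating to zero. The sign of $\alpha_i$ is $(-1)^i$, so $\sum_i|\alpha_i|=\sum_i\alpha_iH(\Lambda_i)=\cosh(k\beta)$. The numbers $\sigma_i=\alpha_i/\cosh(k\beta)$ therefore satisfy
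\begin{equation}\label{eq:moments}
\sum_i|\sigma_i|=1,\qquad \sum_i\sigma_i=\frac1{\cosh(k\beta)}\ge e^{-z-2},\qquad \sum_i\sigma_i\Lambda_i^q=0\quad(1\le q\le k).
\end{equation}

\textbf{Two laws.} Use the family of Section~\ref{app:family}. This is allowed because $V\le mL$ gives $Kh\le Lx\le1/2$. Independently for each window and day, draw an index $i$ with probability $|\sigma_i|$, and give the window the rate $\Lambda_i/h\in[m,\kappa m]$. Under the first law, the window is spent inside $e$ exactly when $i$ is even. Under the second, it is spent inside $e$ exactly when $i$ is odd. By \eqref{eq:moments}, the two values of $T_e$ differ by
\begin{equation}\label{eq:separation}
Kh\sum_i\sigma_i\ge c\,\frac V{mL}\,z^3e^{-2z}.
\end{equation}

\textbf{Total variation.} In one window, a sufficient statistic is the number of records together with their common label, if there are any. The window is empty with the same probability under both laws. The total variation distance for one window is therefore
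\[
\tau=\sum_{j\ge1}\left|\sum_i\sigma_i\,e^{-\Lambda_i}\frac{\Lambda_i^j}{j!}\right| .
\]
Expand the exponential and collect the terms of total degree $q$. By \eqref{eq:moments},
\[
\tau\le\sum_{q\ge1}\frac{2^q}{q!}\Bigl|\sum_i\sigma_i\Lambda_i^q\Bigr|
\le\sum_{q>k}\frac{(2\kappa x)^q}{q!}
\le\sum_{q>k}\Bigl(\frac{2e\kappa x}k\Bigr)^q .
\]
By \eqref{eq:beta}, $\kappa/k\le7/(\beta z)=7L/z^3$. Hence $2e\kappa x/k\le e^{-z}/10$, and
\[
\tau\le\frac{e^{-zk}}9\le\frac{e^{-L}}9=\frac1{9nV}.
\]
There are $nK\le nV$ independent windows. The data outside them are independent of the windows and have the same distribution under both laws. The full data distributions are thus at distance at most $1/9$. Le Cam's bound and \eqref{eq:separation} complete the proof. \qed

\section{Proof of Corollary~\ref{cor}}

(a) If $\kappa\ge L^2$, then $z^2\le\sqrt7$ by \eqref{eq:beta}. For $V\le mL$, the claim follows from the two theorems. For $V>mL$, the upper bound $R_n\le1$ is trivial. By continuity there is $V'\in(1,V)$ with $V'=m\log(nV')$. Theorem~\ref{thm:lower}, applied to the smaller class with $V'$ in place of $V$, gives $R_n\ge c$.

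(b) For large $n$ we have $V\le mL$ and $z=\sqrt{\beta\log n}+o(1)$. The factors $(1+z)^3/L$ and $(1+z)^5/L$ are of orders $(\log n)^{1/2}$ and $(\log n)^{3/2}$, and $n^{-1/2}$ is negligible. The two theorems give the claim. \qed

\end{document}
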